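# Optimal Conversion of Systematic Perfect Codes into Perfect Codes of Large Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A merge conversion turns several stored codewords into one longer codeword while reading and writing few symbols. This paper asks which perfect single-error-correcting codes over $\mathbb F_q$, linear or not, can be merged optimally into a perfect code. The binary codes of length three are excluded throughout. A conversion with initial redundancies $r_1,\dots,r_t$ and final redundancy $m$ must read at least $r_i$ symbols of the $i$th codeword and write at least $m$ symbols. For $m\ge400\max_i r_i$, we prove that some perfect final code attains these bounds if and only if the dimensions add up and every initial code is systematic. The constant $400$ cannot be replaced by a constant smaller than two. When all initial redundancies equal $r$, the same characterization holds for all but finitely many triples $(q,r,m)$. The conversion rule is linear and depends only on the parameters, even for nonlinear codes. The main step is to partition a projective space with a basis removed into smaller sets of the same shape.

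## I. Introduction

A storage system may change the rate of its erasure code when the reliability of its devices changes. Maturana and Rashmi [1] introduced convertible codes to make this cheaper than encoding the data again. In the merge regime, several codewords become one. The cost is the number of old symbols read and the number of new symbols written.

Optimal conversions are known for MDS codes [1], also with unequal initial parameters [2], and for locally repairable codes [3]. Gruica, Jany, and Kruglik [4] bounded the cost for arbitrary linear codes and gave optimal conversions for certain Reed–Muller codes.

The closest work is that of Ge, Cai, and Tang [5], who extended these bounds to nonlinear codes through the entropy/length profile (ELP). They evaluated the bounds for merging Hamming codes of redundancy $r$ into one of redundancy $m$, and attained them for $r=2$. They also gave an optimal conversion of nonlinear codes of distance two, built from a quasigroup.

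Together, these two constructions suggest a question. Hamming codes share their parameters with many nonlinear perfect codes [6], some of which have no information set [7]. Which perfect codes can be merged into a perfect code at the minimum cost? Every single-error-correcting code over $\mathbb F_q$ embeds in a longer perfect code [8], but an embedding does not control the conversion cost. To our knowledge, no optimal conversion between perfect codes was known for $r\ge3$, even in the linear case.

*Scope and contributions:* We consider perfect single-error-correcting codes over $\mathbb F_q$, other than the binary codes of length three. The initial codes are given, and the perfect final code may be chosen.

- For $m\ge400\max_i r_i$, an optimal conversion exists exactly when the dimensions add up and all initial codes are systematic (Theorem 4). If the initial codes are Hamming codes, so is the final code.
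- A threshold linear in $\max_i r_i$ is necessary, even for nonlinear conversion maps (Proposition 1 and Example 1).
- For equal initial redundancies $r$, the characterization holds whenever $m\ge81r$. Including smaller $m$, it holds for all but finitely many triples $(q,r,m)$ (Corollary 1). We do not determine the possible exceptions.

**Table I.** Optimal conversions in [5] and in this paper, assuming that the dimensions add up.

| Initial codes | [5] | This paper |
|---|---|---|
| Hamming, equal redundancy $r$ | $r=2$ | All but finitely many $(q,r,m)$ |
| Hamming, unequal redundancies | – | $m\ge400\max_i r_i$ |
| Nonlinear | Quasigroup codes of distance two | All systematic perfect codes, in the two ranges above |

*Organization:* Section II fixes the notation. Section III proves the bounds. Section IV proves the partition theorems, and Section V turns them into conversions. Section VI concludes the paper.

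## II. Preliminary

Let $q$ be a prime power, write $[a]=\{1,\dots,a\}$ for a positive integer $a$, and put
$$
N_r=\frac{q^r-1}{q-1},\qquad K_r=N_r-r,\qquad s_r=1+r(q-1).
$$
Then $(q-1)K_r=q^r-s_r$. **Every redundancy or tile dimension $r$ below satisfies $r\ge2$ and $(q,r)\ne(2,2)$.** Hence
$$
q^r\ge8,\qquad r<q^{r-1},\qquad 4\le s_r\le q^{3r/4}. \tag{1}
$$
The last inequality holds for $(q,r)=(2,3)$ and for $r=2$, $q\ge3$. It then follows by induction, since $s_{r+1}/s_r\le3/2<q^{3/4}$.

### A. Perfect Codes

A *perfect code of redundancy $r$* is an $(N_r,q^{K_r},3)_q$ code. It is *systematic* if some $K_r$ coordinates take all $q^{K_r}$ values. After reordering coordinates, such a code is the graph $\{(x,f(x))\}$ of a map $f:\mathbb F_q^{K_r}\to\mathbb F_q^r$.

**Lemma 1** ([9])**:** In a perfect code of redundancy $r$, any set of at most $q^{r-1}-1$ coordinates takes all possible values equally often.

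Let $\Omega_r$ be the set of vectors of weight at least two in $\mathbb F_q^r$. Two words are *neighbors* if their Hamming distance is one.

**Lemma 2:** The graph of $f:\mathbb F_q^{K_r}\to\mathbb F_q^r$ is perfect if and only if, for every $x$, the map $x'\mapsto f(x')-f(x)$ is a bijection from the neighbors of $x$ to $\Omega_r$.

*Proof:* Two words at distance two have a common neighbor. Thus the graph has distance at least three exactly when all these maps are injective with values in $\Omega_r$. Each $x$ has $(q-1)K_r=|\Omega_r|$ neighbors. ∎

### B. Merge Conversion

We use the model of [5]. A conversion of $t\ge2$ initial codes is a bijection
$$
\sigma:\mathcal C_{I_1}\times\dots\times\mathcal C_{I_t}\to\mathcal C_F,
$$
together with coordinate sets $\mathcal U_i$ and $\mathcal R_i$ of each $\mathcal C_{I_i}$. The *unchanged* symbols, in the sets $\mathcal U_i$, occupy distinct fixed coordinates of the final codeword. The remaining final symbols are *written*. They are a function of the *read* symbols, in the sets $\mathcal R_i$. No linearity is assumed.

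From now on, $\mathcal C_{I_i}$ and $\mathcal C_F$ are perfect, with redundancies $r_i$ and $m$. Bijectivity requires
$$
K_{r_1}+\dots+K_{r_t}=K_m. \tag{2}
$$
In particular, $r_i<m$ for every $i$.

### C. Tiles

For an $\mathbb F_q$-space $V$, let $\mathbb P(V)$ be its set of projective points $[v]$. Subspaces are called *disjoint* if they have no common point.

**Definition 1:** An *$r$-tile* is a set $\mathbb P(U)\setminus\{[b_1],\dots,[b_r]\}$, where $b_1,\dots,b_r$ is a basis of a subspace $U$.

An $r$-tile has $K_r$ points, and injective linear maps send tiles to tiles. The points of the vectors in $\Omega_m$ form an $m$-tile, denoted by $\mathcal P_m$.

**Lemma 3:** Let $[a],[b]$ be distinct points of an $r$-dimensional space $U$. There is a set $E\subseteq\mathbb P(U)\setminus\{[a],[b]\}$ such that $E\cup\{[a]\}$ and $E\cup\{[b]\}$ are both $r$-tiles.

*Proof:* Take a basis $a,b,v_3,\dots,v_r$, and delete $[a],[b],[a+b],[v_3],\dots,[v_r]$ from $\mathbb P(U)$. ∎

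In a direct sum $X\oplus M$, a point $[x,y]$ with $x\ne0$ is said to lie *over* $[x]$. The next lemma is a standard construction of partial spreads [10].

**Lemma 4:** Let $M$ be a finite extension field of $\mathbb F_q$, let $U\subseteq X$ be a subspace, and let $\phi:U\to M$ be linear and injective. The subspaces
$$
\{(x,\gamma\phi(x)):x\in U\},\qquad\gamma\in M,
$$
partition the points over $\mathbb P(U)$. In particular, a space of dimension $d\ge2r$ contains $q^{d-r}$ pairwise disjoint $r$-dimensional subspaces.

*Proof:* The point $[x,y]$ lies only in the subspace with $\gamma=y/\phi(x)$. For the second statement, take $X=U$ of dimension $r$ and $M=\mathbb F_{q^{d-r}}$. ∎

## III. Bounds on Unchanged and Read Symbols

### A. Individual Bounds

**Theorem 1:** Every conversion between perfect codes satisfies
$$
|\mathcal U_i|\le K_{r_i},\qquad|\mathcal R_i|\ge r_i,\qquad i\in[t].
$$
Hence it writes at least $m$ symbols. If $|\mathcal U_i|=K_{r_i}$, then $\mathcal C_{I_i}$ is systematic on $\mathcal U_i$.

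*Proof:* Write $r=r_i$ and $K=K_r$. Since $|\mathcal U_i|\le N_{m-1}\le q^{m-1}-1$, Lemma 1 shows that the final symbols in $\mathcal U_i$ take all $q^{|\mathcal U_i|}$ values. They are symbols of $\mathcal C_{I_i}$, which has $q^K$ words. This proves both claims about $\mathcal U_i$. The write bound follows from (2).

Let $w=|\mathcal U_i\setminus\mathcal R_i|$. Fix the other initial codewords and the values on $\mathcal R_i$. The resulting final codewords agree outside $w$ coordinates, so the sphere-packing bound allows at most $b(w)=q^w/(1+w(q-1))$ of them. Therefore
$$
q^K\le q^{|\mathcal R_i|}\,b(w). \tag{3}
$$
The sequence $b(w)$ is nondecreasing and $w\le K$. By (1),
$$
q^{|\mathcal R_i|}\ge1+K(q-1)=q^r-r(q-1)>q^{r-1}.
$$
Thus $|\mathcal R_i|\ge r$. ∎

**Definition 2:** A conversion between perfect codes is *optimal* if $|\mathcal U_i|=K_{r_i}$ and $|\mathcal R_i|=r_i$ for every $i$.

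**Remark 1:** Theorem 1 can also be derived from the ELP bounds in [5, Lemma 7 and Theorem 2]. For Hamming codes of equal redundancy, the values in Definition 2 are those of [5, Theorem 3].

### B. A Bound on the Final Redundancy

**Proposition 1:** If an optimal conversion has $r_1,r_2\ge4$, then $m\ge r_1+r_2-2$.

*Proof:* Let $i\in\{1,2\}$ and $r=r_i$. If $\mathcal R_i$ met $\mathcal U_i$, then (3) would hold with $w=K_r-1$. This gives $q^{r-1}\le r+1$, which is false for $r\ge4$. Hence the conversion keeps $x_i$ and reads exactly the parity $p_i=f_i(x_i)$. The map $f_i$ is onto by Lemma 1.

Fix the other initial codewords. The $m$ written symbols are then a function of $(p_1,p_2)$. Suppose that $r_1+r_2>m+2$. By counting, two distinct pairs $(p_1,p_2)$ and $(p_1',p_2')$ give the same written symbols, with $p_i$ and $p_i'$ having the same coordinate sum for both $i$.

Each $p_i'-p_i$ is then zero or belongs to $\Omega_{r_i}$. By Lemma 2, $p_i$ and $p_i'$ have preimages under $f_i$ at distance at most one. These give two distinct final codewords at distance at most two, a contradiction. ∎

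**Example 1:** Let $r_1=r_2=r\ge4$ and $m=2r-3$. Then $K_m-2K_r$ is nonnegative. It is divisible by $K_2=q-1$ if $q\ge3$, and by $K_3=4$ if $q=2$. Adding Hamming codes of redundancy two or three, respectively, therefore achieves (2). By Proposition 1, no optimal conversion exists.

## IV. Tilings of Projective Spaces

We now partition projective spaces into tiles. The argument uses the absorbing method [11], with an algebraic packing that admits local changes, as in Keevash's work on designs [12]. The local changes below are modeled on André's replacement of spread elements [13].

### A. Slabs

In this subsection and the next, fix $r$ and a space $V$ of dimension $D\ge81r$. A set is *tileable* if it is a disjoint union of $r$-tiles. Put $Q=q^r$, $K=K_r$, and $L=\mathbb F_Q$. Write $D=2jr+e$ with $r\le e<3r$. Then
$$
j\ge40,\qquad Q^j\ge q^{D/3}.
$$
Identify $V$ with $X\oplus M$, where $X=L^{2j}$ and $M=\mathbb F_{q^e}$. Points are always taken over $\mathbb F_q$.

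Viewing $X$ as $\mathbb F_{Q^j}^2$ partitions $\mathbb P(X)$ into $Q^j+1$ subspaces of $L$-dimension $j$. We call them *components*. Fix a tile $T\subseteq\mathbb P(L)$ containing $[1]$.

**Definition 3:** A *slab* is a set $\{[\beta z]:\beta\in L^*,\ [z]\in Z\}$, where $Z\subseteq\mathbb P(X)$ is a tile with no two points proportional over $L$.

A slab *covers* the nonzero vectors representing its points. There are $K(Q-1)<Q^2$ such vectors.

**Lemma 5:** There are pairwise disjoint slabs, each contained in a component, that cover all but at most a fraction $Q^{1-j/4}$ of $X$.

*Proof:* The map $[v]\mapsto v^{q-1}$ is a bijection from $\mathbb P(L)$ to the subgroup of index $q-1$ in $L^*$. Let $\kappa$ run through representatives of its cosets. The sets
$$
\Lambda_\kappa=\{\kappa v^{q-1}:[v]\in T\}
$$
are pairwise disjoint. The remainder $\Sigma=L\setminus\bigcup_\kappa\Lambda_\kappa$ has size $s=s_r$.

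Choose an $L$-basis $e_1,\dots,e_j$ of a component. Represent each one-dimensional $L$-subspace by its vector with leading nonzero coordinate $1$. Suppose that some later coordinate is outside $\Sigma$, and let $i$ be the first such position. The vector is then $x+\lambda e_i$, where $x_i=0$ and $\lambda\in\Lambda_\kappa$ for a unique $\kappa$. Changing $\lambda$ within $\Lambda_\kappa$ preserves $i$, $x$, and $\kappa$. Hence these vectors split into classes $x+\Lambda_\kappa e_i$.

The map $v\mapsto vx+\kappa v^qe_i$ is $\mathbb F_q$-linear and injective, so it sends $T$ to a tile. Since
$$
vx+\kappa v^qe_i=v\,(x+\kappa v^{q-1}e_i),
$$
this tile has exactly one point in each $L$-subspace of the class. Thus every class gives a slab.

In each component, $1+s+\dots+s^{j-1}\le(s^j-1)/3$ one-dimensional $L$-subspaces remain. By (1), the number of uncovered vectors is at most
$$
1+(Q^j+1)(Q-1)\frac{s^j-1}{3}\le Q^{j+1}s^j\le Q^{1+7j/4}.
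$$
Dividing by $Q^{2j}$ proves the lemma. ∎

Let $A\subseteq\mathbb P(V)$ be the set of points over a family of disjoint slabs. A set $S\subseteq A$ is *separated* if any two of its points over the same slab lie over the same point of $\mathbb P(X)$. The next lemma says that any separated collection of disjoint tiles extends to a tiling of $A$.

**Lemma 6:** If $S\subseteq A$ is separated and tileable, then $A\setminus S$ is tileable. In particular, $A$ is tileable.

*Proof:* Let $[x]$ lie in the slab defined by $Z$, say $x=\alpha z_0$ with $[z_0]\in Z$. The tiles
$$
T\alpha z\quad([z]\in Z),\qquad\beta\alpha Z\quad([\beta]\in\mathbb P(L)\setminus T)
$$
partition the slab, and one of them is $Tx$. Tile every slab in this way. When a point of $S$ lies over the slab, choose $[x]$ to be the point under it. This choice is consistent because $S$ is separated.

Fix an injective $\mathbb F_q$-linear map $\iota:L\to M$ with $\iota(1)=1$, and define
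$$
\beta*(x,y)=(\beta x,\iota(\beta)y).
$$
This product is $\mathbb F_q$-bilinear, vanishes only if one factor is zero, and satisfies $1*v=v$.

By Lemma 4, the points over any tile of $\mathbb P(X)$ split into $|M|$ tiles. For the chosen tile $Tx$, use $\phi(\beta x)=\iota(\beta)$. The resulting tiles are $T*(x,y)$, $y\in M$. We obtain a tiling of $A$ in which the sets $T*v$, $[v]\in S$, are distinct members. Consequently, the points $[\beta*v]$, for $([\beta],[v])\in T\times S$, are all distinct.

Let $S=Z_1\sqcup\dots\sqcup Z_a$ be a tiling. Then
$$
\bigsqcup_{[v]\in S}T*v=\bigsqcup_{[\beta]\in T}\ \bigsqcup_{i\in[a]}\beta*Z_i.
$$
Each $\beta*Z_i$ is a tile, since $v\mapsto\beta*v$ is a linear bijection. Replace the tiles on the left by those on the right. The tiles with $[\beta]=[1]$ cover exactly $S$, and deleting them proves the lemma. ∎

### B. Tiles of One Size

**Theorem 2:** Let $\dim V=D\ge81r$ and $Y\subseteq\mathbb P(V)$. If $|Y|\le q^{D/3}$ and $K_r$ divides $N_D-|Y|$, then $\mathbb P(V)\setminus Y$ is a disjoint union of $r$-tiles.

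*Proof:* Take the slabs of Lemma 5, and discard those with a point of $Y$ over them. The fraction of $X$ not covered by the retained slabs is
$$
\varepsilon\le Q^{1-j/4}+Q^jQ^{2-2j}\le2Q^{1-j/4}.
$$
Let $A$ be the set of points over the retained slabs, and put $H=\mathbb P(V)\setminus(A\cup Y)$. Then $|H|\le\varepsilon Q^{2j+3}$. Since $A$ is tileable, $K$ divides $|H|$. Split $H$ arbitrarily into sets $H_1,H_2,\dots$ of size $K$.

We choose separated sets $S_\nu\subseteq A$ of size $K^2$ such that both $S_\nu$ and $S_\nu\cup H_\nu$ are tileable, and different sets $S_\nu$ lie over different slabs. This suffices. Indeed, Lemma 6 tiles $A\setminus\bigcup_\nu S_\nu$, and the sets $S_\nu\cup H_\nu$ partition the rest of $\mathbb P(V)\setminus Y$.

The sets are chosen one at a time. Call a retained slab *unused* if no earlier set has a point over it. At most $K|H|$ slabs are ever used. Hence the fraction of $X$ not covered by unused slabs is always at most
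$$
\varepsilon+K|H|Q^{2-2j}\le\varepsilon Q^6. \tag{4}
$$

Write $H_\nu=\{[h_1],\dots,[h_K]\}$. Choose vectors $u_1,\dots,u_r$ and $v_{i,l}$, for $i\in[K]$ and $3\le l\le r$, independently and uniformly from $V$. Let $\tau_1,\dots,\tau_K$ represent the points of $\mathcal P_r$, and put
$$
g_i=\sum_{l=1}^r\tau_{i,l}u_l,\qquad U_i=\langle h_i,g_i,v_{i,3},\dots,v_{i,r}\rangle.
$$
A *candidate* is an expression $ch_i+w$, where $c\in\mathbb F_q$ and $w$ is a linear combination of $g_i,v_{i,3},\dots,v_{i,r}$ with first nonzero coefficient $1$. There are $K(N_r-1)<Q^2$ candidates, each uniformly distributed on $V$. We require the following.

1. The vectors $u_1,\dots,u_r$ are linearly independent.
2. Every candidate lies over an unused slab.
3. No two candidates lie over the same component, unless they share $i$ and $w$ and $h_i\in0\oplus M$.

Condition 1 fails with probability at most $Q/|V|\le Q^{1-2j}$. By (4), condition 2 fails with probability at most
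$$
\varepsilon Q^8\le2Q^{9-j/4}\le1/4.
$$

For condition 3, first take two candidates with different pairs $(i,w)$. Their random parts are nonproportional linear forms in the chosen vectors, so the candidates are independent. They lie over the same component with probability at most $Q^{-j}$.

Next take $ch_i+w$ and $c'h_i+w$, where $c\ne c'$ and $h_i$ has a nonzero projection to $X$. A component containing the projections of both candidates contains that of $h_i$. There is only one such component, so the probability is again at most $Q^{-j}$. Thus condition 3 fails with probability at most $Q^{4-j}$.

The three failure probabilities have sum less than one. Fix a choice satisfying all conditions. By condition 2, no candidate is zero. Hence $\dim U_i=r$, and the candidates with index $i$ represent the points of $\mathbb P(U_i)\setminus\{[h_i]\}$. By condition 3, these $K$ point sets are pairwise disjoint. Their union is separated, since the exceptional pairs in condition 3 have the same projection to $X$.

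Apply Lemma 3 to $[h_i]$ and $[g_i]$ in $U_i$, obtaining $E_i$. Then
$$
S_\nu=\bigsqcup_{i\in[K]}\bigl(E_i\cup\{[g_i]\}\bigr)
$$
is tileable. So is
$$
S_\nu\cup H_\nu=\{[g_1],\dots,[g_K]\}\ \sqcup\ \bigsqcup_{i\in[K]}\bigl(E_i\cup\{[h_i]\}\bigr),
$$
because the first set on the right is a tile by condition 1. ∎

### C. Tiles of Several Sizes

To allow different sizes, we cut the space into cells and apply Theorem 2 to each cell. Tiles shared by consecutive cells correct the divisibility conditions.

**Theorem 3:** Let $R=\max_i r_i$. If $m\ge400R$ and (2) holds, then $\mathcal P_m=Z_1\sqcup\dots\sqcup Z_t$, where each $Z_i$ is an $r_i$-tile.

*Proof:* Choose $\rho$ so that the prescribed $\rho$-tiles have the largest total size. All other prescribed tiles together have at most $(1-1/R)N_m$ points.

Put $D=81R$ and $M=\mathbb F_{q^{m-D}}$. Let $\omega$ be a primitive element of $M$, and let $X$ be the $\mathbb F_q$-span of $1,\omega^2,\dots,\omega^{2D-2}$. Since $m-D\ge2D$, we have $\dim X=D$ and $X\cap\omega X=0$. The *cells*
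$$
G_\gamma=\{[x,\gamma x]:0\ne x\in X\}\quad(\gamma\in M),\qquad G_\infty=\mathbb P(0\oplus M)
$$
partition $\mathbb P(X\oplus M)$. Order their indices as $0,1,\omega,\dots,\omega^{|M|-2},\infty$. Let $B$ be the points of a basis, with $D$ points in $G_0$ and the others in $G_\infty$. After a change of basis, it suffices to tile the complement of $B$.

A *link* between two cells is a set $E\cup\{a,b\}$ given by Lemma 3 in dimension $\rho$, with the endpoint $a$ in the first cell and $b$ in the second. We construct $\ell=q^R$ links between every two consecutive cells.

By Lemma 4, $X$ has $3\ell$ pairwise disjoint $\rho$-dimensional subspaces with no point of $B$ over them. Divide them into three families of size $\ell$. Use one family for the first pair of cells, one for the last pair, and the third for all other pairs. Fix a basis $w_1,\dots,w_\rho$ of each such subspace $W$. For consecutive indices $\gamma,\gamma'$, take a link in the span of
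$$
(w_1,\gamma w_1),\ \dots,\ (w_{\rho-1},\gamma w_{\rho-1}),\ (w_\rho,\gamma'w_\rho), \tag{5}
$$
with the first and last vectors as endpoints. If $\gamma'=\infty$, replace the last vector by $(0,y_W)$, where the points $[0,y_W]$ are distinct and outside $B$.

Links from different subspaces $W$ are disjoint. For $W$ in the third family, the span of (5) is $\{(x,\gamma\phi(x)):x\in W\}$, where $\phi$ fixes $w_1,\dots,w_{\rho-1}$ and sends $w_\rho$ to $\omega w_\rho$. This map is injective, so Lemma 4 shows that the links from this $W$ are disjoint too. Each cell other than $G_\infty$ meets $B$ and the links in at most
$$
u=3q^{2R}+D\le q^{D/3}
$$
points.

Each link will supply one $\rho$-tile, consisting of $E$ and one endpoint. Regard all sets $E$ as covered, and treat the cells other than $G_\infty$ in order. On reaching a cell, the links to its predecessor have been decided. Choose $r\ne\rho$ for which at least $q^D$ prescribed $r$-tiles remain to be placed. If there is none, put $r=\rho$.

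Since $\ell>K_r$, we can choose the endpoints of the links to the next cell so that the number of uncovered points outside $B$ in the current cell is divisible by $K_r$. Theorem 2 covers these points by fewer than $q^D$ disjoint $r$-tiles.

After this process, fewer than $q^D$ tiles remain for each $r\ne\rho$. Otherwise, no cell received $r=\rho$, and tiles of the other sizes cover at least $|M|(N_D-u)$ points. This exceeds $(1-1/R)N_m$, because $N_m\le|M|(N_D+1)$ and $R(u+1)<N_D$. That contradicts the choice of $\rho$.

Lemma 4 gives $q^{m-D-R}$ disjoint $R$-dimensional subspaces in $G_\infty$. At most $m-D+\ell$ of them meet $B$ or a link. Place the remaining tiles with $r\ne\rho$, fewer than $Rq^D$ in total, in distinct subspaces among the others. Since $m-D\ge319R$, the number of points of $G_\infty$ now covered or in $B$ is at most
$$
Rq^{D+R}+\ell+m-D\le q^{(m-D)/3}.
$$
All prescribed tiles with $r\ne\rho$ have been placed. By (2), the number of points left is divisible by $K_\rho$, so Theorem 2 covers them by $\rho$-tiles. Counting points shows that the total number of $\rho$-tiles is also the prescribed one. ∎

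## V. Constructions Attaining the Bounds

### A. A Common Conversion for Systematic Perfect Codes

The rule below is that of [5, Construction 1], with larger matrices. Lemma 2 lets us apply it to nonlinear codes. Replacing linear syndromes by nonlinear ones is familiar from product constructions of perfect codes [14].

**Construction 1:** Let $\mathcal P_m=Z_1\sqcup\dots\sqcup Z_t$, where $Z_i$ is an $r_i$-tile. Let the columns of $\mathbf B_i\in\mathbb F_q^{m\times r_i}$ be the basis omitted from $Z_i$.

*Initial codes:* Take any systematic perfect codes $\mathcal C_{I_i}=\{(x_i,f_i(x_i))\}$ of redundancies $r_i$.

*Conversion:* Leave every $x_i$ in place, read $p_i=f_i(x_i)$, and write
$$
p_F=\mathbf B_1p_1+\dots+\mathbf B_tp_t.
$$

*Final code:* Let $\mathcal C_F$ be the graph of $F(x_1,\dots,x_t)=\sum_i\mathbf B_if_i(x_i)$.

**Proposition 2:** In Construction 1, the final code is perfect and the conversion is optimal.

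*Proof:* Fix $x=(x_1,\dots,x_t)$. By Lemma 2, as $x'$ runs through the neighbors that differ from $x$ in block $i$, the difference $F(x')-F(x)$ runs once through $\mathbf B_i\Omega_{r_i}$. These are the vectors representing the points of $Z_i$. The sets $\mathbf B_i\Omega_{r_i}$ partition $\Omega_m$, so $\mathcal C_F$ is perfect by Lemma 2. The conversion is bijective, keeps $K_{r_i}$ symbols of the $i$th codeword, and reads $r_i$ of them. ∎

**Theorem 4:** Let $t\ge2$, and let $\mathcal C_{I_i}$, $i\in[t]$, be perfect codes over $\mathbb F_q$ with redundancies $r_i\ge2$, $(q,r_i)\ne(2,2)$. Assume that $m\ge400\max_i r_i$, or that all $r_i$ equal $r$ and $m\ge81r$. Then these codes have an optimal conversion into some perfect code of redundancy $m$ if and only if (2) holds and every $\mathcal C_{I_i}$ is systematic.

*Proof:* Necessity follows from bijectivity and Theorem 1. For sufficiency, the required partition of $\mathcal P_m$ comes from Theorem 3 in the first case. In the second case, apply Theorem 2 with $Y$ equal to the $m$ points of the standard basis, noting that $m\le q^{m/3}$. Proposition 2 gives the conversion. ∎

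By Example 1, no constant smaller than two can replace $400$.

**Remark 2:** The matrices $\mathbf B_i$ do not depend on the maps $f_i$. If all initial codes are Hamming codes, then $\mathcal C_F$ is linear and perfect, hence a Hamming code. If some $f_i$ is not affine, then neither is $F$, because $\mathbf B_i$ is injective. This gives optimal conversions of nonlinear codes of distance three, for example of the Vasil'ev codes [6] built from Hamming codes.

### B. Equal Redundancies

For fixed $q$ and $r$, the condition $K_r\mid K_m$ holds for infinitely many $m$. Indeed, with $\Delta=q^r-s_r$ and $\varphi$ denoting Euler's function, it holds whenever $m-r$ is a positive multiple of $\Delta\varphi(\Delta)$. In contrast, it rarely holds below the threshold of Theorem 4.

**Lemma 7:** Only finitely many triples $(q,r,m)$ satisfy $3\le r<m<81r$ and $K_r\mid K_m$.

The proof is given in the Appendix.

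**Corollary 1:** For all but finitely many triples $(q,r,m)$ with $2\le r<m$ and $(q,r)\ne(2,2)$, the following holds. A family of $t$ perfect codes of redundancy $r$ has an optimal conversion into some perfect code of redundancy $m$ if and only if $tK_r=K_m$ and all $t$ codes are systematic.

*Proof:* For $r\ge3$, combine Theorems 1 and 4 with Lemma 7. For $r=2$, the proof of [5, Lemma 11] partitions $\mathcal P_m$ into $2$-tiles for every $m\ge3$. Each tile is obtained from a normalized vector by letting its last nonzero coordinate range over $\mathbb F_q^*$. Now apply Proposition 2. ∎

**Example 2:** Let $q=2$ and $r=3$. A tile is a line together with any point outside it, and $K_3\mid K_m$ means $m\equiv3\pmod4$. For such $m\ge7$, two applications of Lemma 4 give $2^{m-2}+2^{m-4}$ disjoint lines. At most $m\le2^{m-4}$ of them meet the standard basis. Select $K_m/4$ of the others, and match them with the remaining $K_m/4$ points of $\mathcal P_m$.

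Thus there are no exceptions for $(q,r)=(2,3)$. For instance, thirty words of the $[7,4]$ Hamming code merge into one word of the $[127,120]$ Hamming code with $90$ reads and $7$ writes.

## VI. Conclusion

Apart from the excluded binary codes of length three, and for $m\ge400\max_i r_i$, the only obstructions to merging perfect codes optimally are the dimension count and the absence of an information set. In this range, systematic nonlinear perfect codes cost exactly as much to merge as Hamming codes, and one linear rule converts them all.

For equal redundancies, finitely many triples remain undecided. One is $(q,r,m)=(7,3,6)$, where $K_6=363K_3$. For unequal redundancies, the best threshold constant lies between $2$ and $400$. All codes considered here have integral dimension, so we have not addressed the question in [5] of equality at nonintegral entropy levels with larger distance.

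## Appendix: Proof of Lemma 7

We first bound $r$. Put $s=s_r$, $u=s_m$, and $\Delta=q^r-s$. If $K_r\mid K_m$, then
$$
q^r\equiv s,\qquad q^m\equiv u\pmod\Delta. \tag{6}
$$
Write $m=ar+b$, where $1\le a\le80$ and $0\le b<r$. There is an absolute constant $r_0>160$ such that
$$
(81rq)^{81}q^{r/2}<\Delta \tag{7}
$$
for all $q\ge2$ and $r\ge r_0$. Suppose that $r\ge r_0$.

If $b\le r/2$, then (6) gives $s^aq^b\equiv u\pmod\Delta$. By (7), this is an equality. However,
$$
s^aq^b\ge\bigl(1+ar(q-1)\bigr)\bigl(1+b(q-1)\bigr)\ge u,
$$
and equality throughout forces $a=1$ and $b=0$. This contradicts $m>r$.

If $b>r/2$, put $g=r-b$. Then (6) and (7) give $s^{a+1}=q^gu$. Write $s=s's''$, where $s'$ is a power of the characteristic and $s''$ is coprime to $q$. The equality shows that $s''\mid u$. Since $s'<q^r$, the number $s'$ divides $q^r$. It therefore divides both $\Delta$ and $q^m$, and hence $u$ by (6). Thus $s\mid u$, so $s$ divides
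$$
(a+1)s-u=a+g(q-1).
$$
This number lies strictly between $0$ and $s$, because $a,g<r/2$. The contradiction proves that $r<r_0$.

Only finitely many pairs $(r,m)$ remain. Fix one, and regard $K_l(z)=1+z+\dots+z^{l-1}-l$ as a monic integer polynomial. If the remainder of $K_m(z)$ on division by $K_r(z)$ is nonzero, then for large $q$ its value is nonzero and smaller than $K_r(q)$ in absolute value. It thus suffices to prove that $K_r(z)\nmid K_m(z)$.

Suppose otherwise. The constant terms give $m-1=k(r-1)$ for an integer $k\ge2$. One root of $K_r(z)$ is $1$, and the other $r-2$ roots have a product of modulus $r-1$. Hence some root $\zeta$ satisfies $|\zeta|^{r-2}\ge r-1$. This implies $|\zeta|^{r-1}\ge3$, and so
$$
|\zeta|^{m-r}\ge3^{k-1}\ge2k-1.
$$
On the other hand, $\zeta^l-1=l(\zeta-1)$ for $l=r$ and $l=m$. Therefore $\zeta^m=(m/r)\zeta^r-(m/r-1)$. Since $|\zeta|>1$ and $m<kr$,
$$
|\zeta|^{m-r}\le2m/r-1<2k-1,
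$$
a contradiction. ∎
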